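# Sublinear Description Length for Spectrally Bounded Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a deep network be learned from fewer examples than it has parameters when only the spectral norms of its layers are bounded? We show that it can, at every fixed depth and accuracy and for every coordinatewise Lipschitz activation. A network with $L\ge2$ hidden layers of width $h$ has a randomized description of length $h^2/(\log^{(L-1)}h)^{1-o(1)}$ from which its value at any given input can be estimated. Here $\log^{(k)}$ is the $k$-fold logarithm. The same quantity bounds the fat-shattering dimension and the sample complexity of uniform convergence. For ReLU networks and small constant error, every such description has length at least of order $h^2/\log^{(L-1)}h$, so each layer adds exactly one logarithm. The two bounds also determine the sample complexity of pure differentially private learning up to a power of $\log^{(L)}h$. If the activation is not coordinatewise, the sample complexity can be linear in the number of parameters already with one hidden layer.

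## 1 Introduction

Can a deep network be learned from fewer examples than it has parameters when only the spectral norms of its layers are bounded? Let $\sigma:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\sigma(0)=0$, acting coordinatewise on vectors. For $W_1,\dots,W_L\in\mathbb R^{h\times h}$, $W_{L+1}\in\mathbb R^{1\times h}$, and $x$ in the Euclidean unit ball $\mathbb B\subset\mathbb R^h$, put

$$
f_W(x):=W_{L+1}\,\sigma\bigl(W_L\cdots\sigma(W_1x)\bigr). \tag{1}
$$

Given reference weights $W^0$ and a radius $R>0$, define

$$
\mathcal N(W^0,R):=\{f_W:\ \|W_\ell\|_{\rm op}\le1,\ \|W_\ell-W_\ell^0\|_F\le R\text{ for every }\ell\}.
$$

The class $\mathcal S:=\mathcal N(0,\sqrt h)$ is constrained by spectral norms alone. At fixed depth and accuracy, parameter counting gives $\mathcal S$ sample complexity $O(h^2)$. Spectrally normalized margin bounds give $\widetilde O(hR^2)$ for $\mathcal N(W^0,R)$, which is no better when $R=\sqrt h$.

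Daniely and Granot [9] pose two open questions about this situation. The first is whether bounds sublinear in the number of parameters, known for one hidden layer and for smooth activations, extend to deep networks with every coordinatewise Lipschitz activation. The second is whether some Lipschitz activation that is not coordinatewise forces sample complexity linear in the number of parameters.

We approach the first question through compression. The goal is a short random description $Y$ of $f$ and a decoder $\Phi$ with

$$
\mathbb E\,|\Phi(Y,x)-f(x)|^2\le\gamma^2\qquad\text{for every }x\in\mathbb B. \tag{2}
$$

Our description stores a very noisy copy of every neuron and an accurate copy of a vanishing fraction of the neurons. The decoder treats the noisy copy as a pilot and uses the accurate copies to remove its bias exactly. The errors that remain at distinct neurons are orthogonal, which lets us follow their second moment through the layers without any factor of the width.

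### Contributions

Fix $L\ge2$ and write $\lambda_h:=\log^{(L-1)}h$. Theorem 2.7 attains (2) on $\mathcal N(W^0,R)$ with description length

$$
C_L\,\frac{hR^2}{\gamma^2}\cdot\frac{(\log\lambda_h)^4}{\lambda_h}.
$$

Corollary 2.8 converts this into generalization bounds. In particular, $\mathcal S$ has sample complexity $o(h^2)$ at every fixed depth and accuracy. Proposition 2.9 exhibits a non-coordinatewise activation for which the sample complexity is $\Omega(h^2)$. Together they settle the choice between sublinear and linear growth in both questions of [9].

For ReLU networks, Theorem 3.3 proves that description length $c_LhR^2/\lambda_h$ is necessary. The iterated logarithm is therefore a property of the class, and the upper bound is optimal up to the factor $(\log\lambda_h)^4$. Corollary 3.4 obtains the same two-sided result for pure differentially private learning.

The bounds are asymptotic in $h$, and the gain grows slowly. We do not obtain the logarithmic width dependence that [9] proves for one hidden layer. Our lower bound concerns descriptions chosen without seeing the inputs, so the exact nonprivate sample complexity of $\mathcal S$ is not determined here.

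### Related work

Table 1 compares sample complexity bounds at fixed depth and accuracy.

**Table 1.** A cross means that the cited result does not establish the property.

| Result | Bound | Any fixed depth | Any coordinatewise Lipschitz $\sigma$ | Nonzero reference | $o(h^2)$ for $\mathcal S$ |
|---|---|:-:|:-:|:-:|:-:|
| Parameter counting [2] | $O(h^2)$ | ✓ | ✓ | ✓ | × |
| Spectral margin bound [4] | $\widetilde O(hR^2)$ | ✓ | ✓ | ✓ | × |
| Product of Frobenius norms [12] | $O(R^{2L})$ | ✓ | × | × | × |
| Smooth activations, inputs in $[-1,1]^h$ [8] | $\widetilde O(hR^2)$ | ✓ | × | ✓ | × |
| One hidden layer [9] | $\widetilde O(R^2+1)$ | × | ✓ | ✓ | ✓ |
| **Corollary 2.8** | $hR^2/\lambda_h^{1-o(1)}$ | ✓ | ✓ | ✓ | ✓ |

Width-independent bounds for one hidden layer appear in [26] for a zero reference and in [20] for smooth activations. Lei and Xie [17] give further initialization-dependent bounds for shallow networks. Daniely and Granot [8] show that spectrally bounded networks shatter $\widetilde\Omega(h^2)$ points at a margin that is $h^{-1/2}$ in our normalization. Sublinear growth is thus a statement about fixed accuracy.

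Compression arguments for networks appear in [3] and, as approximate description length, in [8, 9]. Our definition allows a small bias and shared randomness. Unlike the general definition in [8, 9], it does not let the description depend on the sample. Neyshabur et al. [22] perturb the weights by Gaussian noise small enough to leave the output nearly unchanged. The noise used here is much larger, and the decoder has to undo its effect.

Several tools in the upper bound are classical. Imaginary noise and band-limited kernels come from measurement-error models [24, 25]. Lepski et al. [18] estimate a nonsmooth average over many noisy coordinates through unbiased estimates of trigonometric approximations. Katz and Trevisan [16] use subsampling to bound the dimension of locally decodable codes. Our first layer uses randomized telescoping over precision levels, as in [1, 9, 23]. The new step is the composition inequality in Lemmas 2.3–2.5, which carries such estimators through arbitrary layers of bounded spectral norm.

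The lower bound follows the use of hypercontractivity in one-way communication [11], here with a complex noise parameter as in [27]. Hiding a bit in a periodic modulation of a smooth density is familiar from continuous learning with errors [7]. The link between descriptions and pure privacy is due to [5, 10].

## 2 Sketches for Coordinatewise Lipschitz Activations

Logarithms are natural. The letters $C,c$ denote positive universal constants, and $C_L,c_L$ may depend on $L$. Their values may change between occurrences.

### 2.1 Description length and learning consequences

**Definition 2.1 (Sketch).** A *$\gamma$-sketch of cost $B$* for a class $\mathcal F$ consists of probability measures $Q$ and $(Q_f)_{f\in\mathcal F}$ on one measurable space, together with a measurable decoder $\Phi$. For every $f\in\mathcal F$, we require that $\mathrm{KL}(Q_f\|Q)\le B$ and that (2) holds with $Y\sim Q_f$. The *description length* $\mathrm{DL}_\gamma(\mathcal F)$ is the infimum of these costs.

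With shared randomness, a sketch of cost $B$ can be transmitted in $O(B+1)$ bits on average [19]. This explains the name but is not used in the proofs.

Recall that $\mathrm{fat}_\gamma(\mathcal F)$ is the largest $n$ for which there are points $x_i$ and levels $t_i$, $i\le n$, with the following property: every $b\in\{\pm1\}^n$ admits an $f\in\mathcal F$ with $b_i(f(x_i)-t_i)\ge\gamma$ for all $i$.

**Proposition 2.2 (Learning from a sketch).** *Every class satisfies $\mathrm{fat}_\gamma(\mathcal F)\le8\,\mathrm{DL}_{\gamma/2}(\mathcal F)$.*

*Suppose that $\mathcal F$ has a $\gamma$-sketch of cost $B$, and that the loss takes values in $[0,1]$ and is $1$-Lipschitz in the prediction. Let $\mathcal R$ and $\mathcal R_n$ be the population risk and the empirical risk on $n$ i.i.d. examples. With probability at least $1-\delta$,*

$$
\sup_{f\in\mathcal F}|\mathcal R(f)-\mathcal R_n(f)|\le2\gamma+\sqrt{\frac{B+\log(2/\delta)}{2n}}. \tag{3}
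$$

The proof is standard and is given in Section S.1.

### 2.2 Second moments through one layer

Put $g(t):=(\sin t/t)^6$, and let $\kappa$ be the probability density proportional to $g(t-\pi/4)+g(t+\pi/4)$. It is even and extends to an entire function. For $t,y\in\mathbb R$ and $w\in\mathbb C$, Section S.2 verifies that

$$
\kappa(t)\asymp(1+|t|)^{-6},\qquad |\kappa(t+iy)|\le Ce^{6|y|}\kappa(t),\qquad |\kappa(t+w)|\le Ce^{12|w|}\kappa(t). \tag{4}
$$

In particular, $\kappa$ has a finite fourth moment, and a contour shift gives $\int_{\mathbb R}\kappa(t-w)\,dt=1$.

We use three kinds of random vectors with independent coordinates, in dimensions given by the context:

- $U$ has coordinates with density $\kappa$.
- $\omega$ has coordinates uniform on the complex unit circle.
- $\zeta$ has standard circular complex Gaussian coordinates, with $\mathbb E|\zeta_j|^2=1$.

A matrix $\Xi$ has independent entries distributed as $\zeta_1$. Distinct symbols denote independent variables.

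A linear map of bounded spectral norm changes the scale of complex noise by at most a constant factor.

**Lemma 2.3 (Linear maps).** *Let $F:\mathbb C^n\to\mathbb C$ be entire, $A\in\mathbb R^{n\times h}$, $z\in\mathbb R^h$, and $S,\nu\ge0$. If $s^2\ge S^2\|A\|_{\rm op}^2+\nu^2(\|z\|+S\sqrt h)^2$, then*

$$
\mathbb E\bigl|F\bigl((A+\nu\Xi)(z+S\omega)\bigr)\bigr|^2\le\mathbb E|F(Az+s\zeta)|^2 .
$$

For $J\subseteq[h]$, let $\partial_J$ differentiate once in each coordinate of $J$. For a smooth $H:\mathbb R^h\to\mathbb C$, define

$$
\mathcal E_SH(z):=\sum_{J\subseteq[h]}S^{2|J|}|\partial_JH(z)|^2 .
$$

The next lemma is the step at which the later activations must be coordinatewise.

**Lemma 2.4 (Independent unbiased kernels).** *Let $\sigma$ be $1$-Lipschitz and $u\in\mathbb R^h$. Let $(k_j,\Lambda_j)$, $j\in[h]$, be independent pairs, each consisting of a random function $k_j:\mathbb R\to\mathbb C$ and a random number, such that*

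$$
\int k_j=1,\qquad \mathbb Ek_j(t)=\kappa(t-u_j),\qquad |k_j(t)|\le\Lambda_j\kappa(t-u_j).
$$

*There is a universal $C_0$ with the following property. If $S^2\ge C_0\max_j\mathbb E\Lambda_j^2$, then every bounded smooth $H$ with bounded derivatives satisfies*

$$
\mathbb E\Bigl|\int_{\mathbb R^h}H(\sigma(t))\prod_{j}k_j(t_j)\,dt\Bigr|^2\le\mathbb E\,\mathcal E_SH(\sigma(u+U)).
$$

The noise in a weight matrix is multiplied by the norm of its input. Since $\kappa$ has heavy tails, this norm needs a hard cutoff.

**Lemma 2.5 (Cutoff).** *If $S>0$ and $\rho\ge12S\sqrt h$, there is a smooth $\chi:\mathbb R^h\to[0,1]$ that equals $1$ for $\|z\|\le\rho$ and $0$ for $\|z\|\ge2\rho$, with the following property. For every smooth $G$ and every constant $a$,*

$$
\mathcal E_{S/\sqrt2}(\chi G-a)(z)\le4\,\mathcal E_S(G-a)(z)\,\mathbf 1\{\|z\|\le2\rho\}+4|a|^2\,\mathbf 1\{\|z\|\ge\rho\}.
$$

Lemmas 2.3–2.5 are proved in Section S.2.

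### 2.3 The sketch and its decoder

Fix an accuracy parameter $D\ge1$ and an integer $K\ge1$. With a sufficiently large universal $C_1\ge1$, put

$$
\begin{gathered}
M:=2^K,\qquad \nu:=\frac1{D\sqrt h},\qquad T:=\sqrt{20K},\\
S_1:=8KTM,\qquad S_{\ell+1}^2:=\exp(C_1S_\ell^2),\qquad \rho_\ell:=12DS_\ell\sqrt h .
\end{gathered}\tag{5}
$$

Let $\chi_\ell$ be the cutoff of Lemma 2.5 for $(S_\ell,\rho_\ell)$. We work with the rescaled input $x/\nu$ and the $1$-Lipschitz activation $\bar\sigma(t):=\sigma(\nu t)/\nu$. The rescaled network has output $f^*:=f_W(x)/\nu$. Its hidden vectors $z_1^*,\dots,z_L^*$ and its output have norm at most $D\sqrt h$.

*The stored data.* All auxiliary variables below are independent.

1. For $0\le k\le K$, let $V_1^{(k)}:=W_1+2^k\nu\Gamma^{(k)}$, where $\Gamma^{(k)}$ has real standard Gaussian entries. Draw $\upsilon_j$ uniformly from $[0,1]$ and put $\beta_j^{(k)}:=\mathbf 1\{\upsilon_j\le4^{k-K}\}$. Store row $j$ of $V_1^{(k)}$ when $\beta_j^{(k)}=1$.
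2. For $2\le\ell\le L$, store the coarse matrix $V_\ell^{\rm c}:=W_\ell+M\nu\Xi_\ell^{\rm c}$. Let $V_\ell^{\rm f}:=W_\ell+\nu\Xi_\ell^{\rm f}$ be the fine matrix. Draw $\beta_{\ell j}\sim\mathrm{Bernoulli}(M^{-2})$, and store row $j$ of $V_\ell^{\rm f}$ when $\beta_{\ell j}=1$.
3. Store $V_{L+1}:=W_{L+1}+M\nu\Xi_{L+1}$ and all the indicators $\beta$.

Let $Q_f$ be the law of these data for one admissible representation $f=f_W$, and let $Q$ be their law for $W^0$. The law of the indicators does not depend on $W$. Summing the Gaussian relative entropies of the stored rows gives

$$
\mathrm{KL}(Q_f\|Q)\le\Bigl(\frac{K+1}2+2L-1\Bigr)\frac{hR^2D^2}{M^2}. \tag{6}
$$

*Decoding the first layer.* Put $y^{(k)}:=V_1^{(k)}x/\nu$, and let $[\,\cdot\,]_a$ denote coordinatewise clipping to $[-a,a]$. Define

$$
z^{(k)}:=\bar\sigma\Bigl(y^{(K)}+\sum_{i=k}^{K-1}\bigl[y^{(i)}-y^{(i+1)}\bigr]_{T2^i}\Bigr),\qquad
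\mu_j:=\delta_{z_j^{(K)}}+\sum_{k=0}^{K-1}4^{K-k}\beta_j^{(k)}\bigl(\delta_{z_j^{(k)}}-\delta_{z_j^{(k+1)}}\bigr). \tag{7}
$$

The indicators $\beta_j^{(k)}$ are nondecreasing in $k$, and $\beta_j^{(K)}=1$. Hence the signed measure $\mu_j$ is determined by $x$ and the stored data. It has total mass one.

**Lemma 2.6 (First layer).** *We have $\mathbb E\|z^{(0)}-z_1^*\|^2\le16h$. Conditional on $\Gamma^{(0)},\dots,\Gamma^{(K)}$, every entire $G:\mathbb C^h\to\mathbb C$ satisfies*

$$
\mathbb E_\upsilon\Bigl|\int G\,d\mu_1\cdots d\mu_h\Bigr|^2\le\mathbb E_\omega|G(z^{(0)}+S_1\omega)|^2 .
$$

*Decoding the later layers.* Put $\kappa_M(t):=\kappa(t/M)/M$. For $v,v'\in\mathbb C$, define the kernel of neuron $j$ in layer $\ell$ by

$$
k_{\ell j}(t;v,v'):=\kappa_M(t-v')+M^2\beta_{\ell j}\bigl\{\kappa(t-v)-\kappa_M(t-v')\bigr\}. \tag{8}
$$

Start from $G_L(z):=V_{L+1}z$. For $\ell=L,\dots,2$, set

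$$
F_\ell(v,v'):=\int_{\mathbb R^h}(\chi_\ell G_\ell)(\bar\sigma(t))\prod_{j=1}^hk_{\ell j}(t_j;v_j,v_j')\,dt,\qquad
G_{\ell-1}(z):=F_\ell(V_\ell^{\rm f}z,V_\ell^{\rm c}z). \tag{9}
$$

The function $\chi_\ell G_\ell$ is bounded on $\mathbb R^h$, so (4) makes $F_\ell$ and $G_{\ell-1}$ entire. A row of $V_\ell^{\rm f}$ affects (9) only if it was stored. The decoder returns

$$
\Phi(Y,x):=\bigl[\nu\operatorname{Re}\widehat f\,\bigr]_1,\qquad \widehat f:=\int G_1\,d\mu_1\cdots d\mu_h . \tag{10}
$$

The number $S_\ell$ is the noise scale after layer $\ell$. The output tolerates $S_L^2\le\sqrt h$, and (5) contains $L-1$ exponentiations. This allows $S_1^2$ to be of order $\lambda_h$.

**Theorem 2.7 (Sublinear description length).** *For every $L\ge2$ there is $C_L$ such that the following holds for $h\ge C_L$. For every $1$-Lipschitz $\sigma:\mathbb R\to\mathbb R$ with $\sigma(0)=0$, every $W^0$, every $R>0$, and every $\gamma\in(0,1]$,*

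$$
\mathrm{DL}_\gamma\bigl(\mathcal N(W^0,R)\bigr)\le C_L\,\frac{hR^2}{\gamma^2}\cdot\frac{(\log^{(L)}h)^4}{\log^{(L-1)}h}. \tag{11}
$$

Lemma 2.6 and Theorem 2.7 are proved in Section S.3. Proposition 2.2 now gives the following bounds.

**Corollary 2.8 (Generalization).** *Under the assumptions of Theorem 2.7, the right side of (11), with a larger $C_L$, bounds $\mathrm{fat}_\gamma(\mathcal N(W^0,R))$. For the losses in Proposition 2.2, with probability at least $1-\delta$,*

$$
\sup_{f\in\mathcal S}|\mathcal R(f)-\mathcal R_n(f)|\le2\gamma+\frac{C_L(\log\lambda_h)^2}{\gamma}\sqrt{\frac{h^2}{n\lambda_h}}+\sqrt{\frac{\log(2/\delta)}{2n}} .
$$

*In particular, at every fixed depth the generalization gap of $\mathcal S$ tends to zero in probability along a sequence of sample sizes $n=o(h^2)$.*

Lipschitz continuity of the layers alone does not imply this conclusion.

**Proposition 2.9 (Non-coordinatewise activations).** *For all large $h$ there is a $1$-Lipschitz $\Psi:\mathbb R^h\to\mathbb R^h$ with $\Psi(0)=0$ such that*

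$$
\mathrm{fat}_{1/24}\bigl(\{x\mapsto e_1^\top\Psi(W_1x):\|W_1\|_{\rm op}\le1\}\bigr)\ge h^2/100 .
$$

The proof is in Section S.6.

## 3 Lower Bound for ReLU Networks

In this section $\sigma(t)=\max(t,0)$. We construct an encoding that one ReLU layer can approximately undo and that shrinks leaked information exponentially. Applying it $L-1$ times reproduces the exponentiations in (5).

### 3.1 One level of encoding

Let $n,m$ be powers of two and $\tau\in(0,1]$. Let $\mathsf H$ be the symmetric orthogonal $n\times n$ Hadamard matrix, whose entries are $\pm n^{-1/2}$. Write $\mathrm{sq}(t):=\operatorname{sign}\sin(8t)$ for the square wave and $\odot$ for the entrywise product.

Draw $U\in\mathbb R^n$ as in Section 2.2. Given $U$, draw an array $\xi\in\{\pm1\}^{n\times m}$ with independent entries and

$$
\mathbb E[\xi_{pq}\mid U]=\theta_p(U),\qquad \theta(u):=\tfrac14\sin(\tau\mathsf Hu). \tag{12}
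$$

The vector $\mathrm{sq}(U)$ is uniform on $\{\pm1\}^n$. Write $\bar\xi\in\mathbb R^n$ for the vector of row averages, and $\|\cdot\|_{\rm av}$ for the root mean square of the entries of a vector or array.

**Lemma 3.1 (Decoding).** *For every $\eta>0$ there are $\tau$, $m$, and a compactly supported continuous piecewise linear $\phi$ with finitely many pieces, all independent of $n$, for which the following holds. The map*

$$
\Pi(\xi,r):=\phi\Bigl(\frac4\tau\mathsf H\bar\xi+\frac\pi{16}(\mathbf 1-r)\Bigr) \tag{13}
$$

*satisfies $\mathbb E\|\Pi(\xi,r)-\mathrm{sq}(U)\odot r\|_{\rm av}^2\le\eta^2$ for every random $r\in\{\pm1\}^n$, which may depend on $(U,\xi)$. As a function of a real array $\xi$, it is Lipschitz for $\|\cdot\|_{\rm av}$ with a constant depending only on $\eta$.*

Let $a$ take finitely many values, and let $Y$ have conditional densities $p(y\mid a)$ with respect to a measure $dy$. The *maximal leakage* [14] is

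$$
\mathcal L(a\to Y):=\log\int\max_ap(y\mid a)\,dy .
$$

**Lemma 3.2 (Exponential loss of information).** *Let $a$ be uniform on $\{\pm1\}^{n\times m}$, and let $(a,Y)$ be independent of $(U,\xi)$. If $\mathcal L(a\to Y)\le B$ and $B\ge\sqrt n$, then*

$$
I\bigl(\mathrm{sq}(U);\,Y,\,a\odot\xi\bigr)\le Cn\,e^{-n/B}.
$$

Both lemmas are proved in Section S.4.

### 3.2 The assembled lower bound

**Theorem 3.3 (Necessary description length).** *For every $L\ge2$ there are $\gamma_L,c_L,C_L>0$ such that the following holds for $h\ge C_L$ and $1\le R\le\sqrt h$. There are a reference $W^0$, a finitely supported random pair $(A,x)$ with $x\in\mathbb B$, and ReLU networks $f_A\in\mathcal N(W^0,R)$ for which*

$$
\mathbb E|\Phi(Y,x)-f_A(x)|\le\gamma_L\quad\Longrightarrow\quad I(A;Y)\ge c_L\frac{hR^2}{\log^{(L-1)}h}. \tag{14}
$$

*Here $\Phi$ is any decoder, and $Y$ is any variable conditionally independent of $x$ given $A$. Consequently, for $0<\gamma\le\gamma_L$,*

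$$
c_L\frac{hR^2}{\lambda_h}\le\mathrm{DL}_\gamma\bigl(\mathcal N(W^0,R)\bigr)\le C_L\frac{hR^2(\log\lambda_h)^4}{\gamma^2\lambda_h}. \tag{15}
$$

*The same bounds hold for $\mathcal S$ with $R^2=h$.*

A learner is $\varepsilon$-differentially private if replacing one example changes the probability of any output event by a factor of at most $e^\varepsilon$. Consider such learners that receive i.i.d. examples $(x,f(x))$ and may return any predictor. Let $n_{\rm priv}(\gamma,\varepsilon)$ be the least sample size at which one of them has expected absolute error at most $\gamma$ for every $f\in\mathcal S$ and every input distribution on $\mathbb B$.

**Corollary 3.4 (Private learning).** *For ReLU networks with $L\ge2$, $h\ge C_L$, $0<\gamma\le\gamma_L$, and $0<\varepsilon\le1$,*

$$
c_L\frac{h^2}{\varepsilon\log^{(L-1)}h}\le n_{\rm priv}(\gamma,\varepsilon)\le C_{L,\gamma}\frac{h^2(\log^{(L)}h)^4}{\varepsilon\log^{(L-1)}h}.
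$$

Theorem 3.3 is proved in Section S.5 and Corollary 3.4 in Section S.6.

## Guide to the Supplement

| Result | Location and content of the proof |
|---|---|
| Proposition 2.2 | Section S.1: an information bound for shattered sets and a change of measure. |
| Equation (4), Lemmas 2.3–2.5 | Section S.2: complex second moments, orthogonality of kernel errors, and the cutoff. |
| Lemma 2.6, Theorem 2.7 | Section S.3: moments of the first-layer measures and the recursion over layers. |
| Lemmas 3.1–3.2 | Section S.4: decoding, complex noise operators, and a contour shift. |
| Theorem 3.3 | Section S.5: the hard networks and the iterated information bound. |
| Corollary 3.4, Proposition 2.9 | Section S.6: private learning and non-coordinatewise activations. |

## S.1 Learning consequences

*Proof of Proposition 2.2.* Suppose that $n$ points are shattered with margin $\gamma$, and take a $(\gamma/2)$-sketch of cost $B$. Draw $b$ uniformly from $\{\pm1\}^n$, and let $Y$ be the sketch of a function realizing $b$. By Chebyshev's inequality, the sign of $\Phi(Y,x_i)-t_i$ differs from $b_i$ with probability at most $1/4$. Independence of the bits and Fano's inequality give

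$$
B\ge I(b;Y)\ge\sum_iI(b_i;Y)\ge n\bigl(\log2-\tfrac14\log4-\tfrac34\log\tfrac43\bigr)\ge n/8 .
$$

For (3), we use the PAC-Bayes argument [21]. Put $\Delta(y):=(\mathcal R-\mathcal R_n)(\Phi(y,\cdot))$ and fix $t>0$. By Hoeffding's lemma and Markov's inequality, with probability at least $1-\delta$, both signs satisfy

$$
\int e^{\pm t\Delta}\,dQ\le(2/\delta)e^{t^2/(8n)}.
$$

On this event, the variational formula for relative entropy gives, for every $f$,

$$
\Bigl|\int\Delta\,dQ_f\Bigr|\le\frac{B+\log(2/\delta)}t+\frac t{8n}.
$$

Take the deterministic minimizer $t$. By (2), replacing $\Phi(Y,\cdot)$ with $f$ changes each of the two averaged risks by at most $\gamma$. ∎

## S.2 Second moments through one layer

*Proof of (4).* For complex $w$, we have $|\sin w/w|\le e^{|\operatorname{Im}w|}\min(1,|w|^{-1})$. Hence $|\kappa(t+iy)|\le Ce^{6|y|}(1+|t|)^{-6}$. The inequality $\sin^6+\cos^6\ge1/4$ gives $\kappa(t)\ge c(1+|t|)^{-6}$. This proves the first two statements. The third follows from $1+|t|\le e^{|s|}(1+|t+s|)$ for real $s$. ∎

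Suppose that $G$ is entire and $G(z+w)=\sum_\alpha c_\alpha w^\alpha$. Parseval's identity on tori and Tonelli's theorem give, with values in $[0,\infty]$,

$$
\mathbb E|G(z+s\omega)|^2=\sum_\alpha|c_\alpha|^2s^{2|\alpha|},\qquad
\mathbb E|G(z+s\zeta)|^2=\sum_\alpha\alpha!\,|c_\alpha|^2s^{2|\alpha|}. \tag{S.1}
$$

Both quantities are nondecreasing in $s\ge0$, and the second dominates the first. Keeping only $\alpha\in\{0,1\}^h$ shows that

$$
\mathcal E_SG(z)\le\mathbb E|G(z+S\omega)|^2 . \tag{S.2}
$$

*Proof of Lemma 2.3.* Put $b:=\nu(\|z\|+S\sqrt h)$. Conditional on $\omega$, the vector $\nu\Xi(z+S\omega)$ has the law of $\nu\|z+S\omega\|\zeta$, and $\nu\|z+S\omega\|\le b$. Apply (S.1) first conditionally on $\omega$ and then conditionally on $\zeta$. This bounds the left side by

$$
\mathbb E|F(Az+SA\omega+b\zeta)|^2\le\mathbb E|F(Az+SA\zeta'+b\zeta)|^2 .
$$

The last noise vector is circular Gaussian with covariance $\Sigma=S^2AA^\top+b^2I\preceq s^2I$. By (S.1), adding $(s^2I-\Sigma)^{1/2}\zeta''$ cannot decrease the second moment. The resulting noise has the law of $s\zeta$. ∎

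*Proof of Lemma 2.4.* Write $\kappa_j(t):=\kappa(t-u_j)$ and $e_j:=k_j-\kappa_j$. Expanding the product expresses the integral as $\sum_JX_J$, where

$$
X_J:=\int H(\sigma(t))\prod_{j\in J}e_j(t_j)\prod_{j\notin J}\kappa_j(t_j)\,dt .
$$

If $J\ne J'$, choose $j$ in their symmetric difference. The product $X_J\overline{X_{J'}}$ is linear or conjugate linear in $e_j$, which is centered and independent of the other errors. Hence the $X_J$ are orthogonal in $L_2$.

Put $E_j(t):=\int_{-\infty}^te_j$. Since $\int k_j=1$, we have $\Lambda_j\ge1$, $|e_j|\le2\Lambda_j\kappa_j$, and $\int e_j=0$. Integrating over the tail that does not contain $u_j$ gives $|E_j(t)|\le C\Lambda_j(1+|t-u_j|)^{-5}$. By (4), there is a universal $C_0$ with

$$
\int|E_j|^2/\kappa_j\le C_0\Lambda_j^2 .
$$

Integrate by parts once in each coordinate of $J$. This is permitted because $\sigma$ is absolutely continuous, the derivatives of $H$ are bounded, and $E_j$ vanishes at infinity. The result is

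$$
X_J=(-1)^{|J|}\int(\partial_JH)(\sigma(t))\prod_{j\in J}\sigma'(t_j)E_j(t_j)\prod_{j\notin J}\kappa_j(t_j)\,dt .
$$

Since $|\sigma'|\le1$ almost everywhere, Cauchy–Schwarz gives

$$
|X_J|^2\le\mathbb E_U|(\partial_JH)(\sigma(u+U))|^2\prod_{j\in J}C_0\Lambda_j^2 .
$$

Take expectations, use independence of the $\Lambda_j$, and sum over $J$. ∎

*Proof of Lemma 2.5.* We use the classical cutoff by repeated convolution [13, Section 1.3]. Take a smooth $\psi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Convolve it with the uniform densities on $[-\alpha_j,\alpha_j]$, where $\alpha_j:=1/(2\sqrt{jh})$ for $j\in[h]$, and call the result $\psi$. Since $\sum_j\alpha_j\le1$, the function $\psi$ equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Placing one derivative on each of the first $k$ densities gives

$$
\|\psi^{(k)}\|_\infty^2\le\prod_{j\le k}\alpha_j^{-2}=4^kk!\,h^k,\qquad 0\le k\le h .
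$$

Set $\chi(z):=\psi(\|z\|^2/\rho^2)$. For $|J|=k$,

$$
\partial_J\chi(z)=\psi^{(k)}(\|z\|^2/\rho^2)\prod_{j\in J}\frac{2z_j}{\rho^2}.
$$

On the support of $\chi$, we have $\sum_{|J|=k}\prod_{j\in J}z_j^2\le(4\rho^2)^k/k!$. Therefore

$$
\sum_{|J|=k}S^{2k}|\partial_J\chi|^2\le(64S^2h/\rho^2)^k\le2^{-k}.
$$

It follows that $\mathcal E_S\chi\le2\cdot\mathbf 1\{\|z\|\le2\rho\}$ and $\mathcal E_S(1-\chi)\le2\cdot\mathbf 1\{\|z\|\ge\rho\}$.

The product rule and Cauchy–Schwarz give

$$
|\partial_J(\chi H)|^2\le2^{|J|}\sum_{I\subseteq J}|\partial_I\chi|^2\,|\partial_{J\setminus I}H|^2 .
$$

Hence $\mathcal E_{S/\sqrt2}(\chi H)\le\mathcal E_S\chi\cdot\mathcal E_SH$. Write $\chi G-a=\chi(G-a)-a(1-\chi)$ and apply $|v+w|^2\le2|v|^2+2|w|^2$ to each derivative. ∎

## S.3 Analysis of the sketch

*Proof of Lemma 2.6.* Each coordinate of $y^{(k)}-y^{(k+1)}$ equals $2^kX$, where $X$ is a centered Gaussian variable of variance at most $5$. Its tail bound gives

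$$
\mathbb E(|X|-T)_+^2\le\int_0^\infty2s\,e^{-(T+s)^2/10}\,ds\le10e^{-2K}.
$$

Thus clipping changes each coordinate of the telescoping sum defining $z^{(0)}$ by at most $\sqrt{10}\,(2/e)^K\le3$ in $L_2$. Without clipping, that sum is $y^{(0)}$, whose coordinates are within $1$ of those of $W_1x/\nu$ in $L_2$. The first claim follows because $\bar\sigma$ is $1$-Lipschitz.

Now condition on the Gaussian matrices. For $n\ge1$, put

$$
m_{jn}:=\int(t-z_j^{(0)})^n\,d\mu_j(t),\qquad
\Delta_k:=(z_j^{(k)}-z_j^{(0)})^n-(z_j^{(k+1)}-z_j^{(0)})^n .
$$

Telescoping in (7) gives $m_{jn}=\sum_{k<K}(4^{K-k}\beta_j^{(k)}-1)\Delta_k$, so $\mathbb Em_{jn}=0$. Clipping ensures $|z_j^{(k)}-z_j^{(0)}|\le T2^k$. Consequently,

$$
\|m_{jn}\|_{L_2}\le\sum_{k<K}2^{K-k}\cdot2(T2^{k+1})^n\le4K(TM)^n,
$$

and the choice $S_1=8KTM$ gives

$$
\sum_{n\ge1}\frac{\mathbb Em_{jn}^2}{S_1^{2n}}\le\frac{16K^2}{64K^2-1}\le1. \tag{S.3}
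$$

Write $G(z^{(0)}+w)=\sum_\alpha c_\alpha w^\alpha$. The measures $\mu_j$ have finite support and mass one, so

$$
\int G\,d\mu_1\cdots d\mu_h=\sum_{J\subseteq[h]}\ \sum_{\operatorname{supp}\alpha=J}c_\alpha\prod_{j\in J}m_{j\alpha_j},
$$

with absolute convergence. The inner sums for distinct $J$ are orthogonal, because the $\upsilon_j$ are independent and the $m_{jn}$ are centered. By Cauchy–Schwarz and (S.3), the inner sum for $J$ has second moment at most $\sum_{\operatorname{supp}\alpha=J}|c_\alpha|^2S_1^{2|\alpha|}$. Sum over $J$ and apply (S.1). ∎

*Proof of Theorem 2.7.* Fix $W$ and $x$.

*Choice of $K$.* Put $c_1:=1/(2C_1)$, and let $K$ be the largest integer with

$$
S_1^2=1280K^34^K\le c_1\lambda_h .
$$

For $h\ge C_L$, we have $1\le K\le\log\lambda_h$ and $M^2\ge c\lambda_h/K^3$. Write $\log^{(0)}h=h$. If $\ell<L$ and $S_\ell^2\le c_1\log^{(L-\ell)}h$, then for large $h$,

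$$
S_{\ell+1}^2\le(\log^{(L-\ell-1)}h)^{1/2}\le c_1\log^{(L-\ell-1)}h .
$$

Induction gives $S_L^2\le\sqrt h$. Since $M\le S_1\le\dots\le S_L$, we obtain

$$
M^2S_L^2\le h. \tag{S.4}
$$

*A comparison chain.* Define real random vectors by $Z_1:=z^{(0)}$ and $Z_\ell:=\bar\sigma(W_\ell Z_{\ell-1}+U_\ell)$, where the $U_\ell$ are independent copies of $U$. Lemma 2.6 and the spectral bounds give $\mathbb E\|Z_\ell-z_\ell^*\|^2\le C\ell^2h$. Since $\rho_\ell-\|z_\ell^*\|\ge D\sqrt h$,

$$
\Pr\{\|Z_\ell\|\ge\rho_\ell\}\le C\ell^2/D^2 . \tag{S.5}
$$

For $z\in\mathbb R^h$, define

$$
\mathcal A_\ell(z):=\mathbb E|G_\ell(z+S_\ell\omega)-f^*|^2\quad\text{if }\|z\|\le2\rho_\ell,
$$

and put $\mathcal A_\ell(z):=0$ otherwise. The expectation is over $\omega$ and the stored data of layers $\ell+1,\dots,L+1$.

*One step of the recursion.* Let $2\le\ell\le L$ and $\|z\|\le2\rho_{\ell-1}$. Put $u:=W_\ell z$ and $s:=26S_{\ell-1}$.

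Condition on the later layers and on the indicators $\beta_{\ell j}$. Apply Lemma 2.3 to the entire function $(v,v')\mapsto F_\ell(v,Mv')-f^*$ and to the $2h\times h$ matrix obtained by stacking $W_\ell$ above $W_\ell/M$. This matrix has squared spectral norm at most $2$, and $\nu(\|z\|+S_{\ell-1}\sqrt h)\le25S_{\ell-1}$. After averaging over the conditioning,

$$
\mathcal A_{\ell-1}(z)\le\mathbb E|F_\ell(u+s\zeta,\,u+Ms\zeta')-f^*|^2 . \tag{S.6}
$$

Consider the kernels $k_j(t):=k_{\ell j}(t;u_j+s\zeta_j,u_j+Ms\zeta_j')$. They have integral one, and they are independent of each other and of the later layers. Since $\mathbb E[M^2\beta_{\ell j}]=1$, the coarse terms in (8) cancel in expectation. The mean value property of entire functions then gives

$$
\mathbb Ek_j(t)=\mathbb E\kappa(t-u_j-s\zeta_j)=\kappa(t-u_j).
$$

By (4), $\kappa_M\le CM^5\kappa$ on $\mathbb R$. Hence $|k_j(t)|\le\Lambda_j\kappa(t-u_j)$ with

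$$
\Lambda_j:=CM^7\bigl(e^{12s|\zeta_j|}+e^{12s|\zeta_j'|}\bigr),\qquad \mathbb E\Lambda_j^2\le CM^{14}e^{288s^2}.
$$

Since $1\le M\le S_{\ell-1}$, a large universal $C_1$ in (5) ensures $C_0\mathbb E\Lambda_j^2\le S_\ell^2/2$.

Conditionally on the later layers, apply Lemma 2.4 with $H=\chi_\ell G_\ell-f^*$ and activation $\bar\sigma$. Then use Lemma 2.5 and (S.2). With $Z:=\bar\sigma(u+U)$, inequality (S.6) yields

$$
\mathcal A_{\ell-1}(z)\le\mathbb E\,\mathcal E_{S_\ell/\sqrt2}(\chi_\ell G_\ell-f^*)(Z)
\le4\,\mathbb E\mathcal A_\ell(Z)+4|f^*|^2\Pr\{\|Z\|\ge\rho_\ell\}.
$$

The resulting bound on $\mathcal A_{\ell-1}(z)$ is trivial when $\|z\|>2\rho_{\ell-1}$. Average it over $z=Z_{\ell-1}$, and use (S.5) and $|f^*|^2\le D^2h$:

$$
\mathbb E\mathcal A_{\ell-1}(Z_{\ell-1})\le4\,\mathbb E\mathcal A_\ell(Z_\ell)+CL^2h . \tag{S.7}
$$

*The output layer.* For $\|z\|\le2\rho_L$, direct computation gives

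$$
\mathcal A_L(z)=|W_{L+1}z-f^*|^2+S_L^2\|W_{L+1}\|^2+M^2\nu^2(\|z\|^2+S_L^2h)\le\|z-z_L^*\|^2+CM^2S_L^2 .
$$

By (S.4), $\mathbb E\mathcal A_L(Z_L)\le CL^2h$. Iterating (S.7) gives $\mathbb E\mathcal A_1(Z_1)\le C_Lh$.

*Conclusion.* Apply Lemma 2.6 to $G_1-f^*$, conditionally on the later layers. It gives

$$
\mathbb E\bigl[|\widehat f-f^*|^2\,\mathbf 1\{\|Z_1\|\le2\rho_1\}\bigr]\le C_Lh .
$$

Both $\Phi(Y,x)$ and $f_W(x)$ lie in $[-1,1]$. Together with (10) and (S.5), this gives

$$
\mathbb E|\Phi(Y,x)-f_W(x)|^2\le\nu^2C_Lh+4\Pr\{\|Z_1\|>2\rho_1\}\le C_L'/D^2 ,
$$

where $C_L'\ge1$ depends only on $L$. Take $D:=\sqrt{C_L'}/\gamma$. The cost (6) is then at most $C_LK^4hR^2/(\gamma^2\lambda_h)$, which proves (11). ∎

## S.4 One level of encoding

*Proof of Lemma 3.1.* Choose $\phi$ so that

$$
\sum_{s\in\{0,\pi/8\}}\mathbb E|\phi(U_1+s)-\mathrm{sq}(U_1+s)|^2\le\eta^2/4 .
$$

This is possible because functions of the stated form are dense in $L_2$ of any finite Borel measure on $\mathbb R$. Since $\mathrm{sq}(t+\pi/8)=-\mathrm{sq}(t)$, using $U$ in place of $4\tau^{-1}\mathsf H\bar\xi$ in (13) gives root mean square error at most $\eta/2$, whatever $r$ is.

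Next, $\mathsf H^2=I$ gives

$$
\frac4\tau\mathsf H\bar\xi-U=\mathsf H\Bigl\{\frac4\tau\bigl(\bar\xi-\theta(U)\bigr)+\frac{\sin(\tau\mathsf HU)-\tau\mathsf HU}\tau\Bigr\}.
$$

We have $|\sin t-t|\le t^2$ and $\mathbb E(\mathsf HU)_p^4\le3\,\mathbb EU_1^4<\infty$. Therefore

$$
\bigl(\mathbb E\|4\tau^{-1}\mathsf H\bar\xi-U\|_{\rm av}^2\bigr)^{1/2}\le\frac4{\tau\sqrt m}+C\tau .
$$

Choose $\tau$ and then $m$ so that this bound, multiplied by $\operatorname{Lip}(\phi)$, is at most $\eta/2$. Finally, row averaging and $\mathsf H$ do not increase $\|\cdot\|_{\rm av}$. The Lipschitz constant of $\Pi(\cdot,r)$ is thus at most $4\operatorname{Lip}(\phi)/\tau$. ∎

For $\theta\in\mathbb C$, let $T_\theta$ map the function $\epsilon\mapsto\alpha+\beta\epsilon$ on $\{\pm1\}$ to $\epsilon\mapsto\alpha+\theta\beta\epsilon$. Norms of functions on a cube refer to the uniform probability measure.

We use Bonami's two-point inequality [6]: for $1\le q\le2$ and real $F$ on $\{\pm1\}$,

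$$
\|T_{\sqrt{q-1}}F\|_2\le\|F\|_q .
$$

It extends to complex $F$ because $T_{\sqrt{q-1}}$ is a positive operator.

**Lemma S.1 (Complex noise operators).** *Let $1\le q\le2$. Any tensor product of operators $T_\theta$, each with $|\operatorname{Re}\theta|\le1/2$ and $4|\operatorname{Im}\theta|^2\le q-1$, is a contraction on $L_q$ of the cube.*

*Proof.* Write $\theta=s+iy$, so that $T_\theta=\frac12T_{2s}+\frac12T_{2iy}$. The operator $T_{2s}$ is doubly stochastic and hence contracts $L_q$. For $F(\epsilon)=\alpha+\beta\epsilon$,

$$
\|T_{2iy}F\|_q\le\|T_{2iy}F\|_2=(|\alpha|^2+4y^2|\beta|^2)^{1/2}\le\|T_{\sqrt{q-1}}F\|_2\le\|F\|_q .
$$

Thus $T_\theta$ is a contraction. Apply this fact one coordinate at a time. ∎

*Proof of Lemma 3.2.* If $B>n$, the claim follows from the trivial bound $n\log2$. Assume $B\le n$ and put $t:=n/B\in[1,\sqrt n]$.

Let $O:=(Y,a\odot\xi)$. With respect to the product of $dy$ and the uniform measure on the cube, the density of $O$ given $U=u$ is

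$$
P_u(y,r)=\sum_ap(y\mid a)\prod_{k=1}^n\prod_{l=1}^m\frac{1+\theta_k(u)a_{kl}r_{kl}}2 . \tag{S.8}
$$

For fixed $y$, this is the tensor product of the operators $T_{\theta_k(u)}$ applied to $p(y\mid\cdot)$. Formula (S.8) defines $P_u$ for complex $u$ as well. For fixed $(y,r)$, it is entire in each coordinate of $u$ and bounded on horizontal strips.

Suppose that one coordinate of $u$ has imaginary part $\pm t$ and the others are real. Every coordinate of $\tau\mathsf Hu$ then has imaginary part at most $t/\sqrt n\le1$ in absolute value. Hence

$$
|\operatorname{Re}\theta_k(u)|\le\frac{\cosh1}4\le\frac12,\qquad
|\operatorname{Im}\theta_k(u)|\le\frac{\sinh(t/\sqrt n)}4\le\frac t{2\sqrt n}.
$$

Apply Lemma S.1 with $q:=1+t^2/n$, followed by Hölder's inequality. Since $\int\|p(y\mid\cdot)\|_1\,dy=1$,

$$
\|P_u\|_{L_1}\le\int\|p(y\mid\cdot)\|_q\,dy
\le\int\|p(y\mid\cdot)\|_1^{1/q}\|p(y\mid\cdot)\|_\infty^{1-1/q}\,dy
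\le e^{B(1-1/q)}\le e^{Bt^2/n}=e^t . \tag{S.9}
$$

Fix $j$, condition on the coordinates $U_{-j}$, and write $P_s$ for (S.8) with $u_j=s$. Given $\mathrm{sq}(U_j)=\pm1$, the variable $U_j$ has density $\kappa\cdot(1\pm\mathrm{sq})$. The two conditional densities of $O$ are therefore $\bar P\pm\Delta$, where

$$
\bar P:=\int\kappa(s)P_s\,ds,\qquad \Delta:=\int\mathrm{sq}(s)\kappa(s)P_s\,ds .
$$

Relative entropy is at most $\chi^2$-divergence, and $|\Delta|\le\bar P$. The conditional mutual information between $\mathrm{sq}(U_j)$ and $O$ is thus at most $\int\Delta^2/\bar P\le\|\Delta\|_{L_1}$.

The Fourier series $\mathrm{sq}(s)=\sum_{k\text{ odd}}\frac2{\pi ik}e^{8iks}$ converges boundedly almost everywhere, so it can be integrated term by term. In term $k$, shift the contour to $\operatorname{Im}s=t\operatorname{sign}(k)$, pointwise in $(y,r)$. By (4) and (S.9),

$$
\|\Delta\|_{L_1}\le C\sum_{k\text{ odd}}e^{-8|k|t}e^{6t}e^t\le Ce^{-t}.
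$$

Since the coordinates of $U$ are independent, the chain rule gives

$$
I(\mathrm{sq}(U);O)\le\sum_jI(\mathrm{sq}(U_j);O\mid U_{-j})\le Cne^{-t}.\qquad∎
$$

The following standard truncation converts mutual information back into maximal leakage.

**Lemma S.2 (Truncation).** *Let $a$ take finitely many values and let $\eta\in(0,1)$. There is a function $Y'$ of $(a,Y)$, equal either to $Y$ or to an erasure symbol, such that*

$$
\Pr\{Y'\ne Y\}\le\eta,\qquad \mathcal L(a\to Y')\le\frac{I(a;Y)+1}\eta+1 .
$$

*Proof.* Take conditional densities $p(y\mid a)$ with respect to the law of $Y$. The negative part of $\log p(Y\mid a)$ has expectation at most $1/e$, so its positive part has expectation at most $I(a;Y)+1$. Put $b:=(I(a;Y)+1)/\eta$, and erase $Y$ when $p(Y\mid a)>e^b$. Markov's inequality bounds the erasure probability by $\eta$. The integral defining the leakage of $Y'$ is at most $e^b+1\le e^{b+1}$. ∎

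## S.5 Proof of Theorem 3.3

A matrix $A$ of independent uniform signs, with $N$ rows and at most $N$ columns, satisfies

$$
\Pr\{\|A\|_{\rm op}>8\sqrt N\}\le81^Ne^{-8N}\le e^{-3N}. \tag{S.10}
$$

This follows from Hoeffding's inequality and $1/4$-nets of the two unit spheres, each of size at most $9^N$.

*Parameters.* Put $k:=L-1$. Choose $\eta_k,\eta_{k-1},\dots,\eta_1$ in this order. For each $\eta_i$, Lemma 3.1 supplies $\tau_i$, $m_i$, and a map $\Pi_i$ with Lipschitz constant at most $\Lambda_i$. Take $\eta_i$ so small that

$$
\eta_i\prod_{j>i}\Lambda_j\le\frac1{100k}. \tag{S.11}
$$

These parameters depend only on $L$. Let $N$ be a large power of two, to be chosen proportional to $h$. Put $N_0:=N$, $N_i:=N_{i-1}/m_i$, and $n:=\min(N,\lfloor R^2\rfloor)$.

*The random instance.* Draw the following independently:

- a uniform matrix $A\in\{\pm1\}^{N\times n}$;
- a uniform column index $l\in[n]$ and a uniform sign $b$;
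- for each $i\in[k]$, a pair $(U^{(i)},\xi^{(i)})$ as in (12), with parameters $(N_i,m_i,\tau_i)$.

Identify $N_i\times m_i$ arrays with vectors of length $N_{i-1}$. Let $a^{(0)}$ be the column $A_l$, and define

$$
a^{(i)}:=\mathrm{sq}(U^{(i)})\ \ (1\le i\le k),\qquad
\xi^{(k+1)}:=b\mathbf 1,\qquad
r^{(i)}:=a^{(i-1)}\odot\xi^{(i)}\ \ (1\le i\le k+1).
$$

Write $r:=(r^{(1)},\dots,r^{(k+1)})$. Set $\widehat\xi^{(1)}:=a^{(0)}\odot r^{(1)}$ and $\widehat\xi^{(i+1)}:=\Pi_i(\widehat\xi^{(i)},r^{(i+1)})$. Let $\mathsf g(a^{(0)},r)$ be the average of the entries of $\widehat\xi^{(k+1)}$.

The errors $d_i:=(\mathbb E\|\widehat\xi^{(i)}-\xi^{(i)}\|_{\rm av}^2)^{1/2}$ satisfy $d_1=0$. Since $\xi^{(i+1)}=a^{(i)}\odot r^{(i+1)}$, Lemma 3.1 gives $d_{i+1}\le\eta_i+\Lambda_id_i$. By (S.11),

$$
\mathbb E|\mathsf g(A_l,r)-b|\le0.01 . \tag{S.12}
$$

*Realization by a network.* Use the unnormalized input $(\sqrt Ne_l,\,r,\,\mathbf 1_N)$, whose norm is at most $\sqrt{(L+2)N}$. The block $A/\sqrt N$ maps $\sqrt Ne_l$ to $a^{(0)}$. The first hidden layer makes $\widehat\xi^{(1)}$ available as a linear function of its outputs, through the identity

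$$
a^{(0)}\odot r^{(1)}=\sigma(a^{(0)}+r^{(1)})+\sigma(-a^{(0)}-r^{(1)})-\mathbf 1 .
$$

Each function $\phi$ in Lemma 3.1 is a finite linear combination of shifted ReLUs. Hence hidden layer $i+1$ makes $\widehat\xi^{(i+1)}$ available in the same way. The constant vector, which supplies the shifts, and the vectors $r^{(i)}$ are carried forward using $t=\sigma(t)-\sigma(-t)$. The output row takes the final average. This network has $k+1=L$ hidden layers, no biases, and width at most $C_LN$. Choose $N$ to be the largest power of two for which this width is at most $h$, and pad with zeros. Then $N\ge c_Lh$ and $n\ge c_LR^2$.

Suppose that $\|A\|_{\rm op}\le8\sqrt N$. Each hidden weight matrix consists of at most $C_L$ blocks. Each block is built from $A/\sqrt N$, Hadamard matrices, row averages, and coordinate projections, with coefficients depending only on $L$. Its spectral norm is thus at most $C_L$. The output row has norm at most $C_L/\sqrt N$.

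For a large constant $C_*\ge2$ depending only on $L$, divide the input by $C_*\sqrt N$, divide each hidden matrix by $C_*$, and multiply the output row by $\sqrt N/C_*$. By positive homogeneity, we obtain an input $x=x(l,r)\in\mathbb B$ and a network with spectral norms at most one such that

$$
f_A(x(l,r))=c_*\,\mathsf g(A_l,r),\qquad c_*:=C_*^{-L-2}.
$$

Let $W^0$ be the weights obtained with $A=0$. The matrix $A$ occurs only in two blocks of the first layer, so the Frobenius distance from $W^0$ is $\sqrt{2n}/C_*\le R$. When $\|A\|_{\rm op}>8\sqrt N$, define $f_A:=f_{W^0}$. Put $\gamma_L:=c_*/100$.

*Reduction to one column.* Suppose that the hypothesis of (14) holds. We may generate $Y$ from $A$ using fresh randomness, since this preserves the law of $(A,x,Y)$. For large $h$, (S.10), (S.12), and Markov's inequality give

$$
\Pr\{b\,\Phi(Y,x)\le0\}\le0.03 .
$$

For at least $70\%$ of the indices $l$, the error probability conditional on $l$ is therefore at most $0.1$. The columns of $A$ are independent, so $\sum_lI(A_l;Y)\le I(A;Y)$. At least half of the indices thus satisfy $I(A_l;Y)\le2I(A;Y)/n$. Fix an index with both properties, and put $I_0:=I(a^{(0)};Y)$. It remains to prove that $I_0\ge c_LN/\log^{(k)}N$.

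*Iterating the loss of information.* Put $Y_0:=Y$. For $i=1,\dots,k$, apply Lemma S.2 to $(a^{(i-1)},Y_{i-1})$ with $\eta=1/(10k)$, and call the result $Y_{i-1}'$. Define

$$
Y_i:=(Y_{i-1}',r^{(i)}),\qquad I_i:=I(a^{(i)};Y_i).
$$

The vector $a^{(i-1)}$ is uniform, and $(a^{(i-1)},Y_{i-1}')$ is independent of $(U^{(i)},\xi^{(i)})$. Lemma 3.2 therefore applies with $B=C_L(I_{i-1}+\sqrt N)$. Put $\delta_i:=(I_i+\sqrt N)/N$. Since $N_i\ge c_LN$, there is $c'>0$, depending only on $L$, such that

$$
I_i\le CN\exp(-2c'/\delta_{i-1}). \tag{S.13}
$$

Suppose that $\delta_0\le c'/\log^{(k)}N$. Whenever $\delta_{i-1}\le c'/\log^{(k-i+1)}N$, inequality (S.13) gives $I_i\le CN/(\log^{(k-i)}N)^2$. For $i<k$ and large $N$, this implies $\delta_i\le c'/\log^{(k-i)}N$. The induction reaches $i=k$, where it gives $I_k\le C/N$.

The sign $b$ is independent of $(a^{(k)},Y_k)$, and $r^{(k+1)}=b\,a^{(k)}$. Writing $\mathrm H$ for Shannon entropy,

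$$
I(b;Y_k,r^{(k+1)})=\mathrm H(b\,a^{(k)}\mid Y_k)-\mathrm H(a^{(k)}\mid Y_k)\le N_k\log2-\mathrm H(a^{(k)}\mid Y_k)=I_k .
$$

By Pinsker's inequality, every guess of $b$ from $(Y_k,r^{(k+1)})$ errs with probability at least $1/2-C/\sqrt N$. However, with probability at least $0.9$ no erasure occurs, and then $(Y_k,r^{(k+1)})$ determines $(Y,r)$. The sign of $\Phi(Y,x(l,r))$ therefore gives a guess with error probability at most $0.2$. This is a contradiction for large $N$.

Thus $\delta_0>c'/\log^{(k)}N$, and $I_0\ge c'N/(2\log^{(k)}N)$ for large $N$. Since $I(A;Y)\ge nI_0/2$, this proves (14).

Finally, a $\gamma$-sketch of cost $B$ with $\gamma\le\gamma_L$, applied to $f_A$, satisfies the hypothesis of (14). It also has $I(A;Y)\le\mathbb E\,\mathrm{KL}(Q_{f_A}\|Q)\le B$. This proves the lower bound in (15), and Theorem 2.7 gives the upper bound. For $\mathcal S$, use $\mathcal N(W^0,\sqrt h)\subseteq\mathcal S=\mathcal N(0,\sqrt h)$. ∎

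## S.6 Private learning and non-coordinatewise activations

*Proof of Corollary 3.4.* Both reductions follow the arguments of [5, 10].

For the lower bound, take $(A,x)$ from Theorem 3.3 with $R=\sqrt h$. Given $A$, run the learner on $n$ independent copies of $(x,f_A(x))$, and let $Y$ be its output. The hypothesis of (14) holds. Let $Q$ be the output law on one fixed dataset of size $n$. Applying privacy $n$ times shows that the law of $Y$ given $A$ is at most $e^{\varepsilon n}Q$. Hence $I(A;Y)\le\varepsilon n$, and (14) gives the claim.

For the upper bound, put $\alpha:=\gamma/5$ and take the $\alpha$-sketch of Theorem 2.7, with cost $B$. Fix $f$ and the input distribution, and define

$$
\mathcal G:=\{y:\mathbb E_x|\Phi(y,x)-f(x)|\le2\alpha\}.
$$

Markov's inequality gives $Q_f(\mathcal G)\ge1/2$. Data processing for relative entropy then gives $Q(\mathcal G)\ge e^{-2B}/4$. Draw $J:=\lceil4e^{2B}\log(1/\alpha)\rceil$ independent descriptions from $Q$, without using the data. One of them lies in $\mathcal G$ with probability at least $1-\alpha$.

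Select a description with probability proportional to $\exp(-\varepsilon n\mathcal R_n/4)$, where $\mathcal R_n\in[0,2]$ is its empirical absolute error. This is the $\varepsilon$-private exponential mechanism, used as in [15]. Its expected empirical excess over the best description in the list is at most $4\log J/(\varepsilon n)$. By Hoeffding's inequality and a union bound, its expected population error is at most

$$
2\alpha+2\alpha+\frac{4\log J}{\varepsilon n}+C\sqrt{\frac{\log(2J)}n}.
$$

This is at most $\gamma$ once $n\ge C_\gamma(B+1)/\varepsilon$. ∎

*Proof of Proposition 2.9.* As in [9, 20], we prescribe values on a separated set and extend them. Put $N:=\lfloor h/2\rfloor$ and $J:=\lfloor N/20\rfloor$. Draw independent uniform words $w(l,b,s)\in\{\pm1\}^N$ for $l\in[N]$, $b\in\{\pm1\}^J$, and $s\in[J]$.

The probability that two of the words have Hamming distance less than $N/4$ is at most $(NJ2^J)^2e^{-N/8}$, which tends to zero.

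For a labeling $(b_1,\dots,b_N)$, let $A_s$ be the matrix with columns $w(l,b_l,s)$. These $J$ matrices are independent. By (S.10), the probability that some labeling has $\|A_s\|_{\rm op}>8\sqrt N$ for every $s$ is at most $2^{NJ}e^{-3NJ}$, which also tends to zero. Fix words for which neither event occurs.

Consider the points

$$
z(l,b,s,i):=\frac1{8\sqrt2}\bigl(w(l,b,s)/\sqrt N,\ e_i\bigr)\in\mathbb R^{N+J}\subseteq\mathbb R^h,\qquad i\in[J].
$$

They are at distance more than $1/12$ from each other and from the origin. Assign the value $b(i)/24$ to $z(l,b,s,i)$ and the value $0$ to the origin. This assignment is $1$-Lipschitz, so it extends to a $1$-Lipschitz function $\psi$ on $\mathbb R^h$. Put $\Psi(z):=\psi(z)e_1$.

Given a labeling, choose $s$ with $\|A_s\|_{\rm op}\le8\sqrt N$. Let $W_1:=\frac18\operatorname{diag}(A_s/\sqrt N,I_J)$, padded with zeros. Then $\|W_1\|_{\rm op}\le1$, and the unit vectors $x_{l,i}:=(e_l,e_i)/\sqrt2$ satisfy $e_1^\top\Psi(W_1x_{l,i})=b_l(i)/24$. These $NJ$ points are shattered with margin $1/24$, and $NJ\ge h^2/100$ for large $h$. ∎
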